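# Noise Dependence of Constant Stepsize Stochastic Approximation: One Stable Operator That Separates All Noise Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known scaling limits for the stationary distribution of constant stepsize stochastic approximation (SA) depend on centered i.i.d. noise of finite variance only through its covariance. We ask whether this remains true under the classical hypothesis of SA, namely a Lipschitz operator whose root is globally asymptotically stable. In dimension one it does. In every dimension $d\ge2$ it fails completely. We construct a single such operator, of class $C^{d-1}$, with the following property. For every nondegenerate noise law with an exponential moment, there is a sequence of stepsizes along which the scaled stationary distribution has the Gaussian limit predicted by the scaling rule of Chen, Mou and Maguluri, and no other such noise law has the same limit. Along this sequence the stationary error is of order $\alpha^{1/d+o(1)}$. For any other law with the same covariance, the error decays along a subsequence more slowly than any rate prescribed in advance. Thus no finite number of noise moments determines even the order of the stationary error.

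## 1 Introduction

Consider the SA algorithm

$$X_{k+1}=X_k+\alpha\big(F(X_k)+w_k\big),\tag{1}$$

where $F:\mathbb R^d\to\mathbb R^d$ has its only root at the origin, $\alpha$ is a constant stepsize, and the $w_k$ are centered and i.i.d. with law $\mu$. Let $X^{(\alpha)}_\mu$ follow a stationary distribution of (1). This distribution is rarely explicit, and Chen, Mou and Maguluri [4] proposed to describe it through the weak limit of $X_\mu^{(\alpha)}/g(\alpha)$ for a suitable scaling function $g$. They treated strongly convex, linear and contractive problems. For general operators they put forward two principles.

- As in the central limit theorem, the limit depends on the noise only through its mean and covariance [4, Section 1.2].
- The scale can be read off from $F$. One chooses $g$ so that $g(\alpha)\to0$, $\alpha/g(\alpha)\to0$, and
$$\tilde F(y)=\lim_{\alpha\to0}\frac{g(\alpha)F(g(\alpha)y)}{\alpha}\tag{2}$$
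is nontrivial [4, Condition 3.1].

Together these principles suggest that (1) can be replaced, in steady state, by an Euler–Maruyama scheme. Later work has confirmed this for larger classes of convex or contractive problems. We study what remains when only global stability of the ODE $\dot x=F(x)$ is assumed, as is usual in the convergence theory of SA [3].

### 1.1 Main Contributions

*Complete failure of universality for $d\ge2$.* Theorem 2.1 gives one globally stable operator and one sequence of stepsizes along which (2) holds with $\tilde F(y)=-y$. For any two distinct noise laws with the same covariance, there is a subsequence along which the first law gives the predicted Gaussian limit at scale $\alpha^{1/d+o(1)}$, while the second gives an error larger than, say, $1/\log(1/\alpha)$. The two laws may share any finite number of moments, and either one may be Gaussian. In the plane, the two scaling exponents are $1/2$ and $0$.

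*Universality for $d=1$.* Theorem 3.1 shows that on the line, under the same assumptions, the stationary law is asymptotically determined by $F$ and the noise variance. Hence the restriction $d\ge2$ is sharp.

### 1.2 An Illustrative Example

The following computation is motivation only. Suppose a scalar iterate must cross a ramp of length $l$ against a small constant drift $v$. This happens at a rate of roughly $\exp(-l\,\Theta(v)/\alpha)$, where $\Theta(v)>0$ solves $\log\mathbb E e^{\Theta w}=v\Theta$. For standard Gaussian noise, $\Theta(v)=2v$. For random signs, $\Theta(v)=2v+\frac43v^3+O(v^5)$.

Take two basins. The first is left by a ramp with drift $u$ and length $2+2u^2$, and the second by a ramp with drift $2u$ and length $1$. The difference between the two values of $l\,\Theta$ is $4u^3$ for Gaussian noise and $-4u^3+O(u^5)$ for random signs. When $\alpha\ll u^3\ll1$, the two noises therefore select different basins.

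The difficulty is that a globally stable ODE has only one basin. We separate the two basins by a wall whose drift vanishes on a curve, so that a tiny additional drift can carry solutions of the ODE through the wall along this curve. If the curve were straight, the noisy iterates would leak through as well. We fold the curve until it nearly fills space. Leaking then becomes less likely than crossing either ramp.

### 1.3 Related Literature

Gaussian limits at scale $\sqrt\alpha$ go back to Pflug [8]. Wang et al. [10] give error bounds in the settings of [4], and a conditional Gibbs approximation for flat convex objectives on the line. Zhang, Huo, Chen and Xie [13] treat nonsmooth contractions. Zhang and Xie [14] show that for general contractive SA the noise can be replaced by Gaussian noise with the same long-run covariance. Zhang, Mao and Mukherjee [12] prove limits at scale $\alpha^{1/m}$ for flat convex minima. In all these results the limit depends only on the covariance of the noise. Higher moments are known to affect the rate of convergence; see Li and Wu [7].

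When the ODE has several attractors, their weights are governed by large deviations, which involve the whole noise law. This is the theory of Freidlin and Wentzell [5], developed for stochastic gradient descent by Azizian et al. [2], and it is the closest precedent for our comparison of two basins. For a globally stable root, that theory gives concentration at the root but does not identify the scale. To our knowledge, dependence of the scale on more than the covariance has not been shown in this setting.

Our wall is inspired by Whitney's function that is nonconstant on an arc of critical points [11]. Snowflake embeddings are classical [1], and ambient maps of this kind have been built by iterating a few model maps; see Romney and Vellis [9] and the work of J.-M. Wu that they extend. We prove the smooth version that we need. The probabilistic tools (exponential Lyapunov functions, change of measure and Stein's method) are standard.

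Section 2 states and proves the result for $d\ge2$. Section 3 treats $d=1$, and Section 4 concludes.

## 2 An Operator That Separates All Noise Laws

We work under the following assumptions.

**Assumption 2.1.** The noise law belongs to the class $\mathcal M$ of laws $\mu$ on $\mathbb R^d$ with mean zero, positive definite covariance $\Sigma_\mu$, and $\mathbb E e^{c|w|}<\infty$ for some $c>0$.

**Assumption 2.2.** The operator $F$ is globally Lipschitz, and $x\cdot F(x)\le-c|x|^2$ for some $c>0$ and all large $|x|$. The origin is globally asymptotically stable for $\dot x=F(x)$.

Let $P$ denote the transition operator of (1). For each integer $k\ge1$ and small $\alpha$, expansion gives $P|x|^{2k}\le(1-c\alpha)|x|^{2k}+C\alpha$. Since $P$ is Feller, stationary laws exist, and their moments are bounded as $\alpha\to0$. Our results hold for every choice of stationary law, so uniqueness is not needed.

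### 2.1 The Main Result

**Theorem 2.1.** *Let $d\ge2$, and let $\bar g$ be any positive function with $\bar g(\alpha)\to0$ as $\alpha\to0$. There exist an operator $F$ satisfying Assumption 2.2, stepsizes $\alpha_i\downarrow0$, and scales $g_i=\alpha_i^{1/d+o(1)}$ with the following properties.*

*The operator is $C^{d-1}$ on $\mathbb R^d$, is $C^\infty$ away from the origin, and equals $-x$ outside a compact set. Moreover, $g_iF(g_iy)/\alpha_i\to-y$ locally uniformly. For every $\mu\in\mathcal M$ there is an infinite set of indices $\mathcal I(\mu)$ such that:*

1. *$X_\mu^{(\alpha_i)}/g_i\Rightarrow\mathcal N(0,\Sigma_\mu/2)$ along $\mathcal I(\mu)$.*
2. *If $\nu\in\mathcal M$, $\nu\ne\mu$ and $\Sigma_\nu=\Sigma_\mu$, then $\mathbb P\big(|X_\nu^{(\alpha_i)}|\ge\bar g(\alpha_i)\big)\to1$ along an infinite subset of $\mathcal I(\mu)$.*
3. *The only $\nu\in\mathcal M$ for which $X_\nu^{(\alpha_i)}/g_i\Rightarrow\mathcal N(0,\Sigma_\mu/2)$ along $\mathcal I(\mu)$ is $\nu=\mu$.*

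*Remark.* With Gaussian noise, (1) is the Euler–Maruyama scheme for $dX=F(X)\,dt+\sqrt\alpha\,\Sigma^{1/2}dB$. For our operator and *every* non-Gaussian law in $\mathcal M$, this scheme gives the wrong order of stationary error. It overestimates the error along one sequence of stepsizes and underestimates it along another.

The proof has four steps. Section 2.2 reduces the theorem to the construction of one stage, which tests one inequality between cumulants at one stepsize. Section 2.3 builds the wall. Section 2.4 assembles the stage and checks stability of the ODE. Section 2.5 finds the stationary distribution of the stage.

### 2.2 Reduction to One Stage

Write $Q_r=[-r,r]^d$. Each stage is placed where the preceding one vanishes.

**Definition 2.1.** A smooth vector field $G$ is *hollow* if:

- (H1) $G(x)=-cx$ outside a compact set, for some $c>0$;
- (H2) on $Q_{13}$ we have $G(x)=-(b(x_1),\dots,b(x_d))$, where $b$ is odd, zero on $[0,10]$, and positive on $(10,13]$;
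- (H3) every solution of $\dot x=G(x)$ enters $Q_{13}$.

For a hollow field, $Q_{13}$ is forward invariant and every solution approaches $Q_{10}$.

For an invertible matrix $A$ and $r>0$, put $G^{A,r}(y)=AG(rA^{-1}y)$. If $X_k$ follows (1) with data $(G,\alpha,w_k)$, then $AX_k/r$ follows (1) with data $(G^{A,r},\alpha/r,Aw_k)$. Also $(G^{A,r})^{L,\delta}=G^{LA,r\delta}$. We write $A\mu$ for the law of $Aw$.

Let $\Lambda(\xi)=\log\mathbb E e^{\xi\cdot w}$. The function $y\mapsto\Lambda(ye_2)/y=\Sigma_{22}y/2+O(y^2)$ is analytic near zero. Denote its local inverse by

$$\Theta(v)=\sum_{j\ge1}c_j(\mu)v^j,\qquad c_1(\mu)=2/\Sigma_{22}.$$

These coefficients determine $\Lambda(ye_2)$ near zero, and hence the second marginal of $\mu$. A *test* is a functional $\mathcal D=m_1c_1+m_Jc_J$, where $J\ge2$, $m_1$ and $m_J$ are integers.

Let $\mathcal M_K$ be the set of $\mu\in\mathcal M$ with $\mathbb Ee^{|w|/K}\le K$, $\Sigma\succeq I_d/K$, and

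$$|\Sigma_{j2}|<\Sigma_{22}/10\quad\text{for all }j\ne2.\tag{3}$$

Let $d_{BL}$ be the bounded Lipschitz distance between laws.

**Proposition 2.1.** *Fix a hollow field $G$, an invertible matrix $L$, a test $\mathcal D$, $K\ge1$, and $0<\varepsilon\le1/(10d)$. Put*

$$\delta=\alpha^{1/d},\qquad g=\alpha^{1/d-\varepsilon},\qquad\lambda=\alpha/g^2.$$

*For small $\alpha$ there is a smooth field $G_\alpha$ such that the following statements hold.*

1. *$G_\alpha-G$ is supported in the interior of $Q_{13}$ and tends to zero in $C^{d-1}$. The field $G_\alpha^{L,\delta}$ is hollow. On the unit ball, $G_\alpha(x)=-\lambda(x+O(\delta))$.*
2. *Let $\|F-G_\alpha\|_{C^1}\le\alpha^4$, let $\mu\in\mathcal M_K$, and let $X$ be stationary for (1). Uniformly in these choices, as $\alpha\to0$,*

$$\begin{aligned}d_{BL}\big(X/g,\ \mathcal N(0,\Sigma_\mu/2)\big)&\to0&&\text{if }\mathcal D(\mu)\ge1/K,\\ \mathbb P(|X|\le1)&\to0&&\text{if }\mathcal D(\mu)\le-1/K.\end{aligned}$$

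Fix once and for all a smooth odd function $\beta$ that vanishes on $[0,10]$, is positive on $(10,\infty)$, and satisfies $\beta(y)=y$ for $y\ge13$. Put $B_0(y)=(\beta(y_1),\dots,\beta(y_d))$.

*Proof of Theorem 2.1.* List the pairs $(A_i,\mathcal D_i)$, $i\ge1$, consisting of an invertible rational matrix and a test, so that each pair occurs infinitely often. Let $\chi_0$ be a smooth compactly supported cutoff equal to one on $Q_{13}$. The field $-\chi_0B_0-(1-\chi_0)y$ is hollow. Put $r_1=1$, and define $F_0$ so that $F_0^{A_1,r_1}$ is this field.

Suppose that $G=F_{i-1}^{A_i,r_i}$ is hollow. Apply Proposition 2.1 with $L=A_{i+1}A_i^{-1}$, $\mathcal D=\mathcal D_i$, $K=i$, $\varepsilon=\varepsilon_i=1/(10di)$, and a stepsize $a_i$. Define

$$F_i^{A_i,r_i}=G_{a_i},\qquad r_{i+1}=r_ia_i^{1/d},\qquad\alpha_i=r_ia_i,\qquad g_i=r_ia_i^{1/d-\varepsilon_i}.$$

Then $F_i^{A_{i+1},r_{i+1}}$ is hollow, so the induction continues. Let $\mathcal C_i=r_iA_i^{-1}Q_{13}$. We choose $a_i$ so small that:

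- (a) $\mathcal C_{i+1}\subset\mathcal C_i$, $\operatorname{diam}\mathcal C_{i+1}\le1/i$, and $\alpha_i\le\alpha_{i-1}/2$, where $\alpha_0=1$;
- (b) $\|F_i-F_{i-1}\|_{C^{d-1}}\le2^{-i}$, and $\|(F_i-F_{i-1})^{A_j,r_j}\|_{C^1}\le2^{-i}a_j^4$ for $j<i$;
- (c) both errors in Proposition 2.1(2) are at most $1/\big(i(1+\|A_i^{-1}\|)\big)$;
- (d) $|\log r_i|\le\varepsilon_i|\log a_i|$ and $r_i/\|A_i\|\ge\max\{\bar g(\alpha_i),\,ig_i\}$;
- (e) $|g_iF(g_iy)/\alpha_i+y|\le1/i$ for $|y|\le i$, whenever $\|F^{A_i,r_i}-G_{a_i}\|_\infty\le a_i^4$.

Condition (e) can be met because, by Proposition 2.1(1), its left side is $O(a_i^{\varepsilon_i})$ as $a_i\to0$ with $i$ fixed.

By (b), $F_i$ converges in $C^{d-1}$ to a Lipschitz field $F$, and $\|F^{A_i,r_i}-G_{a_i}\|_{C^1}\le a_i^4$ for every $i$. Outside the interior of $\mathcal C_i$ we have $F=F_{i-1}$. Hence $F$ is smooth away from the origin, every solution enters $\mathcal C_i$, and $F$ points strictly inward on its boundary. These neighborhoods shrink to the origin, which is therefore globally asymptotically stable. The claims about $g_i$ follow from (d) and (e).

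Define

$$\mathcal I(\mu)=\{i:\ A_i\mu\in\mathcal M_i,\ \mathcal D_i(A_i\mu)\ge1/i\}.$$

For $i\in\mathcal I(\mu)$, condition (c) gives $d_{BL}\big(X_\mu^{(\alpha_i)}/g_i,\mathcal N(0,\Sigma_\mu/2)\big)\le1/i$.

Given any $\mu,\nu\in\mathcal M$, some invertible $A$ makes both $A\Sigma_\mu A^\top$ and $A\Sigma_\nu A^\top$ diagonal. A nearby rational matrix gives (3) for both laws. Pairing it with the test $\mathcal D=c_1>0$ shows that $\mathcal I(\mu)\cap\mathcal I(\nu)$ is infinite. This proves statement 1, and also statement 3 when $\Sigma_\nu\ne\Sigma_\mu$.

Now let $\nu\ne\mu$ have the same covariance $\Sigma$. By the Cramér–Wold theorem, there is $e$ with $e^\top\Sigma e=1$ such that $e\cdot w$ has different laws under $\mu$ and $\nu$. Choose $A$ with second row $e^\top$ and $A\Sigma A^\top=I_d$. After a small perturbation, $A$ is rational, (3) holds, and the second marginals of $A\mu$ and $A\nu$ still differ.

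Then $c_1(A\mu)=c_1(A\nu)>0$, while $c_J(A\mu)\ne c_J(A\nu)$ for some $J\ge2$. Thus some test satisfies $\mathcal D(A\mu)>0>\mathcal D(A\nu)$. All large $i$ with $(A_i,\mathcal D_i)=(A,\mathcal D)$ belong to $\mathcal I(\mu)$ and satisfy

$$\mathbb P\big(|A_iX_\nu^{(\alpha_i)}|\le r_i\big)\le1/i.$$

By (d), this proves statement 2 and the remaining case of statement 3. ∎

The rest of this section proves Proposition 2.1. With $J$ taken from the test, set

$$\eta=\alpha^\varepsilon,\qquad u=\eta^{1/(J+1)},\qquad\theta=u^{1/2},\qquad M=\theta^{-1/(d+17)}.$$

Then

$$\alpha\le\eta^{10},\qquad\lambda\le\eta^2,\qquad\eta\ll u\ll\theta\ll1/M\ll1,\qquad\eta/\theta\ll u^J.\tag{4}$$

Except in Lemma 2.1, constants $c,C$ depend only on the data fixed in the proposition, and $\alpha$ is sufficiently small in terms of these data. In particular, all estimates are uniform over $\mathcal M_K$.

### 2.3 A Wall Whose Drift Vanishes on a Curve

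Write $x=(x_1,x_\perp)$ and $z=(s,t)$ for points of $\mathbb R\times\mathbb R^{d-1}$. We first fold the $s$-axis.

**Lemma 2.1.** *For every $\varepsilon'>0$ and all sufficiently small $\tau>0$, there is a smooth diffeomorphism $\Phi$ of $\mathbb R^d$ such that:*

1. *$\Phi$ is joined to the identity by a smooth isotopy whose maps fix $\{|t|\ge1\}$ pointwise and move no point by more than $1/20$.*
2. *For $|t|\le1$, $R=(|t|^2+\tau^2)^{1/2}$ and $1\le i\le d+1$,*
$$\|D^i\Phi(z)\|\le\tau^{-\varepsilon'}R^{1/d-i},\qquad\|D^i\Phi^{-1}(\Phi(z))\|\le\tau^{-\varepsilon'}R^{1-i/d}.$$

*Proof.* Let $n$ be a large integer. In this proof $C$ depends only on $d$, and $C_n$ may also depend on $n$.

*Step 1: a planar fold.* Fix a smooth U-turn that joins an upward vertical ray to a downward vertical ray on its right and never moves left. Dilate it until its normal neighborhood of radius 2 is embedded. Let $\Pi/2$ be the distance between the rays.

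Join vertical segments alternately by copies of this turn and of its reflection in a horizontal line. With a suitable segment length, we obtain an embedded unit speed curve $\gamma$ with

$$\gamma_1'\ge0,\qquad\gamma(s+n\Pi)=\gamma(s)+(\Pi,0).$$

After centering $\gamma$ vertically, the map $(s,y)\mapsto\gamma(s)+y\gamma'(s)^\perp$ embeds $\mathbb R\times[-1,1]$ in $\mathbb R\times[-n\Pi,n\Pi]$. Its derivatives of orders $1,\dots,d+1$, and those of its inverse, are bounded by $C$.

This embedding is isotopic to $(s,y)\mapsto(s/n,y)$ through embeddings with the same periodicity. Indeed, the curves $(1-a)(s/n,0)+a\gamma(s)$, $0\le a\le1$, are regular and embedded, since for $a<1$ their first coordinate has positive derivative. Their normal neighborhoods of a sufficiently small common width are embedded. We can therefore shrink the width, follow these curves, and restore the width.

*Step 2: a fold in $\mathbb R^d$.* Apply the planar fold successively to the coordinate pairs $(1,2),\dots,(1,d)$. This gives an embedding $\Gamma$ of $\{|t|\le1\}$ in $\{|t|\le n\Pi\sqrt d\}$, with derivative bounds of the same kind, and

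$$\Gamma(z+n^{d-1}\Pi e_1)=\Gamma(z)+\Pi e_1.$$

Put $\rho=n^{-d}/(2\Pi\sqrt d)$ and $\bar\rho=n^{d-1}\rho$. The ratio $\bar\rho/\rho^{1/d}$ does not depend on $n$.

The map $z\mapsto\bar\rho\,\Gamma(z/\rho)$ embeds $\{|t|\le\rho\}$ in $\{|t|\le1/2\}$ and commutes with translation by $\bar\rho\Pi e_1$. By Step 1 it is periodically isotopic to $(s,t)\mapsto(s,n^{d-1}t)$, and hence to the inclusion. We may keep this isotopy inside $\{|t|<1\}$ by composing, in the $t$ variable, with a diffeomorphism onto the open unit ball that fixes the ball of radius $1/2$.

The isotopy extension theorem states that a smooth isotopy of a compact submanifold of a manifold without boundary extends to a compactly supported ambient isotopy [6, Chapter 8, Theorem 1.3]. Apply it in $(\mathbb R/\bar\rho\Pi\mathbb Z)\times\{|t|<1\}$, and lift to $\mathbb R^d$. We obtain a diffeomorphism $\varphi$ that equals $\bar\rho\,\Gamma(z/\rho)$ for $|t|\le\rho$. It is joined to the identity by a periodic isotopy that fixes $\{|t|\ge1\}$ and has displacement at most $C_n$.

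*Step 3: iteration.* Let $\varphi_j(z)=\rho^j\varphi(z/\rho^j)$, choose $m$ with $\rho^{m+1}<\tau\le\rho^m$, and set

$$\Phi=\varphi_{j_0}\circ\varphi_{j_0+1}\circ\cdots\circ\varphi_m.$$

We choose $j_0$ so that $C_n\sum_{j\ge j_0}\rho^j\le1/20$. This gives statement 1.

If $\rho^{j_0}<|t|\le1$, then $\Phi$ is the identity near $z$, and statement 2 holds for small $\tau$. Otherwise let $j\le m$ be the largest index with $|t|\le\rho^j$. Then $\rho^{j+1}\le R\le2\rho^j$. The maps with index above $j$ are the identity near $z$, and each $\varphi_l$ preserves $\{|t|\le\rho^l\}$. With $k=j-j_0$ and $\Gamma_l(y)=\bar\rho^{-l}\Gamma(\bar\rho^ly)$, we get

$$\Phi(z)=\rho^{j_0}(\bar\rho\,\Gamma)^{\circ k}\big(\varphi(z/\rho^j)\big)=\rho^{j_0}\bar\rho^{\,k}\,(\Gamma_{k-1}\circ\cdots\circ\Gamma_0\circ\varphi)(z/\rho^j).$$

Since $\bar\rho\le1$, the derivatives of orders $1,\dots,d+1$ of each $\Gamma_l$ and its inverse are bounded by $C$. By the chain rule and induction, those of the composition in parentheses and of its inverse are bounded by $C_nC^j$. Hence

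$$\|D^i\Phi\|\le C_nC^j\bar\rho^{\,j}\rho^{-ij},\qquad\|D^i\Phi^{-1}\|\le C_nC^j\rho^j\bar\rho^{\,-ij}.$$

These are the claimed bounds with $C_nC^m$ in place of $\tau^{-\varepsilon'}$. Finally, $C^m\le\tau^{-\log C/\log(1/\rho)}$. Choose $n$ so that $\log C/\log(1/\rho)\le\varepsilon'/2$, and then take $\tau$ small. ∎

Apply the lemma with $\tau=\alpha/(\theta M)$ and with the fixed $\varepsilon'$ for which $\tau^{-\varepsilon'}=M$. Write $\Phi^{-1}=(S,T)$. Let $\psi$ be a smooth function on $\mathbb R^{d-1}$, supported in $\{|t|\le2\}$, that equals $|t|^2/2$ for $|t|\le1$. Put $\tau_1=\tau/M^4$, and define

$$\sigma=S+\tau_1\psi(T/\tau_1),\qquad a(t)=\frac{\theta M^{16}|t|^2}{(|t|^2+\tau^2)^{1/d}},\qquad Z=\Phi_*\big(a(t)e_1\big).$$

Thus, in the coordinates $(s,t)=\Phi^{-1}(x)$, the flow of $Z$ is $\dot s=a(t)$, $\dot t=0$. The field $Z$ vanishes on the folded axis. The next lemma shows that it still holds back the noisy iterates.

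**Lemma 2.2.** *We have $|\sigma-x_1|\le1/10$ and $|\nabla\sigma|\le CM$ on $\mathbb R^d$, and $\|Z\|_{C^{d-1}(Q_{13})}\le C/M$. For $|x_\perp|\ge1$, we have $\sigma=x_1$ and $Z=a(x_\perp)e_1$. Moreover, for any fixed $C_0$ and small $\alpha$,*

$$\mathbb E\exp\Big(-\frac\theta\alpha\big[\sigma(x+\alpha(y_0+w))-\sigma(x)\big]\Big)\le1\tag{5}$$

*whenever $x\in Q_{13}$, $|y_0|\le C_0$ and $\nabla\sigma(x)\cdot y_0\ge\nabla\sigma(x)\cdot Z(x)-\alpha^3$.*

*Proof.* Put $R=(|T|^2+\tau^2)^{1/2}$, $\ell=R^{1/d}$ and $q=\ell^{d-1}=R/\ell$. Since $\Phi$ is the identity for $|x_\perp|\ge1$, Lemma 2.1 gives $\|D^i\Phi^{-1}\|\le MR\ell^{-i}$ everywhere. It also gives $\|D^i\Phi\|\le M\ell R^{-i}$ on $\Phi^{-1}(Q_{13})$. On the support of $\psi(T/\tau_1)$ we have $R\le2\tau$. The chain rule now yields

$$|\nabla\sigma|\le CMq,\qquad\|D^2\sigma\|\le CM^6q^2/\tau,\qquad\|D^3\sigma\|\le CM^{11}q^2/\tau^{1+1/d}.\tag{6}$$

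For $|T|\le\tau_1$, it gives more precisely

$$D^2\sigma=\tau_1^{-1}DT^\top DT+O(Mq^2/\tau).\tag{7}$$

The first assertions about $\sigma$ follow from Lemma 2.1(1) and (6), since $q\le2$ for $|x_\perp|\le1$.

Next, $Z=(a\,\partial_1\Phi)\circ\Phi^{-1}$ and $\|D^i(a\,\partial_1\Phi)\|\le C\theta M^{17}qR^{-i}$. For $0\le i\le d-1$, this implies on $Q_{13}$ that

$$\|D^iZ\|\le C\theta M^{17+i}\ell^{d-1-i}\le C\theta M^{d+16}=C/M.$$

To prove (5), let $y=y_0+w$, and let $\Delta$ be the exponent in (5). The function $\ell$ is $M$-Lipschitz and $\alpha M\le\tau^{1/d}\le\ell$. Hence $q\le q(x)(1+|y|)^{d-1}$ on the segment from $x$ to $x+\alpha y$. From now on $q,R,T$ are evaluated at $x$.

We have both $|\Delta|\le C\theta M|y|$ and $|\Delta|\le C\theta Mq(1+|y|)^d$. Since $\theta M\to0$,

$$\mathbb E\big[\Delta^2e^{|\Delta|}\big]\le C\theta^2M^2q^2.$$

Also $\nabla\sigma\cdot Z=a(T)=\theta M^{16}q^2|T|^2/R^2$. Use $e^\Delta\le1+\Delta+\Delta^2e^{|\Delta|}$, and expand $\sigma$ to second order in $\mathbb E\Delta$. Since $\alpha/\tau=\theta M$, we obtain

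$$\frac{\mathbb Ee^\Delta-1}{\theta^2q^2}\le-M^{16}\frac{|T|^2}{R^2}-\frac{M\tau}{2q^2}\operatorname{tr}\big((\Sigma+y_0y_0^\top)D^2\sigma\big)+CM^2.\tag{8}$$

The last term absorbs $\alpha^3/(\theta q^2)$ and the Taylor remainder $CM^{12}\alpha\tau^{-1/d}$. Both are bounded, because $q\ge\tau\ge\alpha$ and $d\ge2$.

If $|T|\ge\tau_1$, then $|T|^2/R^2\ge M^{-8}/2$. By (6), the right side of (8) is at most $-M^8/2+CM^7<0$.

If $|T|\le\tau_1$, use $\|DT\|\ge\|D\Phi\|^{-1}\ge q/M$. By (7), the trace in (8) is at least $(cM^2-CM)q^2/\tau$. The right side of (8) is then at most $-cM^3+CM^2<0$. ∎

### 2.4 Proof of Proposition 2.1 (1)

Fix smooth cutoffs with values in $[0,1]$ as follows:

- $\zeta=1$ on $[-\frac12,\frac12]$, with support in $(-1,1)$;
- $\omega=0$ on $(-\infty,4]$ and $\omega=1$ on $[5,\infty)$;
- $\chi=1$ on $Q_{12}$, with support in the interior of $Q_{13}$.

The two basins will be centered at $o_0=0$ and $o_1=9e_1$. We first choose their ramps.

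**Lemma 2.3.** *There are $\gamma_0>0$ and smooth nonnegative functions $p_0,p_1,\tilde p_0,\tilde p_1$, supported in $(2,3)$ and depending only on the test, with the following property. For $n=0,1$, put*

$$v_n=up_n+u^J\tilde p_n,\qquad H_n=\int_2^3\Theta\big(v_n(y)+\eta/2\big)\,dy.$$

*Then $c\eta\le H_n\le Cu$ and $H_0-H_1=\gamma_0\mathcal D(\mu)u^J+O(u^{J+1})$.*

*Proof.* Let $b_1,\dots,b_J$ solve the Vandermonde system

$$\sum_{l=1}^Jl^jb_l\int\zeta^j=m_J\mathbf 1_{\{j=J\}},\qquad1\le j\le J.$$

For small $\gamma_0$, the bumps $l\,\zeta\big((y-y_l)/(\gamma_0|b_l|)\big)$ with $b_l\ne0$ can be given disjoint supports in $(2,3)$. Let $p_0$ be the sum of those with $b_l>0$, and $p_1$ the sum of those with $b_l<0$. Then $\int(p_0^j-p_1^j)=\gamma_0m_J\mathbf 1_{\{j=J\}}$ for $j\le J$. Choose $\tilde p_0,\tilde p_1$ with $\int(\tilde p_0-\tilde p_1)=\gamma_0m_1$. The claim follows from

$$H_n=\sum_{j=1}^Jc_ju^j\int p_n^j+c_1u^J\int\tilde p_n+O(u^{J+1}).\qquad∎$$

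Set

$$v(x)=(1-\omega(x_1))v_0(x_2)+\omega(x_1)v_1(x_2)+\eta\,\zeta(x_2-5/2),$$

and define the main part of the field by

$$\bar G=G+\chi\Big[-v(x)e_2+(1-\omega(x_2))\big(-\sqrt\theta\,\zeta(x_1-3)e_1+\zeta(x_1-7)Z\big)\Big].$$

Both basins open, through ramps in the direction $e_2$, onto the plateau $\{x_2\ge5\}$. Below the plateau they are separated by an ordinary wall near $x_1=3$ and by the folded wall near $x_1=7$.

We now add a weak field that makes the ODE stable. Let $\Omega=\{5.5<x_1<8.5,\ |x_\perp|<1\}$. Multiply the generator of the isotopy in Lemma 2.1 by a cutoff in $x_1$ that equals one on $[5.7,8.3]$ and is supported in $(5.5,8.5)$. The resulting diffeomorphism $\hat\Phi$ is the identity outside $\Omega$ and equals $\Phi$ on $\{5.9\le s\le8.1\}$. In particular, $Z=\hat\Phi_*(a(t)e_1)$ for $6\le x_1\le8$.

Let $Z_0$ be the push-forward under $\hat\Phi$ of the radial field $z\mapsto z$. Let $B(x)=\delta L^{-1}B_0(Lx/\delta)$, so that $B(x)=x+O(\delta)$. Define

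$$G_\alpha=\bar G-\lambda\chi\,(1-\omega(x_1))B-\kappa\chi\,\omega(x_1)Z_0,$$

where $\kappa>0$ is so small that the last term has $C^{d-1}$ norm at most $\alpha^4$.

The term containing $B$ has $C^{d-1}$ norm at most $C\lambda\delta^{2-d}=C\eta^2$. Together with Lemma 2.2, this shows that $G_\alpha\to G$ in $C^{d-1}$. On the unit ball, $G_\alpha=-\lambda B$. Hence $G_\alpha^{L,\delta}=-\lambda\delta B_0$ on $Q_{13}$, which is (H2). Property (H1) is inherited from $G$.

It remains to check (H3). Every solution of $\dot x=G_\alpha(x)$ enters $Q_{13}$. When $|x_j|\ge11$, the $j$-th component of each added term is zero or has the sign of $-x_j$. Therefore

$$\operatorname{sign}(x_j)\,(G_\alpha)_j(x)\le-c\qquad\text{if }x\in Q_{13}\text{ and }|x_j|\ge11.\tag{9}$$

So the solution enters $Q_{12}$ and stays there.

Suppose that it then remains in $\{x_1>5.5\}$ forever. In the coordinates $(s,t)=\hat\Phi^{-1}(x)$, the derivative of $|t|^2$ is at most $-2\kappa|t|^2$, and $\dot s\le a(t)-5\kappa$. Thus $a(t)\to0$ and $s\to-\infty$, a contradiction.

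The solution therefore enters $Q_{12}\cap\{x_1\le5.5\}$. This set is forward invariant, since $\dot x_1=-5.5\kappa$ at $x_1=5.5$. On it, $x\cdot G_\alpha(x)<0$ whenever $|x|\ge1$, so the solution enters the unit ball and stays there. In the unit ball, $y=Lx/\delta$ solves $\dot y=-\lambda B_0(y)$, and hence enters $Q_{13}$. This proves (H3). ∎

### 2.5 Proof of Proposition 2.1 (2)

Let $F$ and $\mu$ be as in the proposition, and let $\pi$ be the law of $X$. By (4), $|F-\bar G|\le C\eta^2$. We show that leaving basin $n$ costs $H_n/\alpha$ on the logarithmic scale, up to an error much smaller than $u^J/\alpha$.

#### 2.5.1 Leaving a Basin Is Hard

Define

$$f_n=\exp\Big(\frac1\alpha\int_2^{x_2}\Theta(v_n(y)+\eta/2)\,dy\Big),\qquad\hat f_0=e^{\theta(x_1-2.6)/\alpha},\qquad\hat f_1=e^{\theta(7.4-\sigma)/\alpha},$$

$$h_n=\min\Big\{e^{H_n/\alpha},\ f_n+\hat f_n+\sum_{j=1}^d\sum_\pm e^{\theta(\pm x_j-11)/\alpha}\Big\}.$$

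**Lemma 2.4.** *For $n=0,1$, we have $Ph_n\le h_n+C$ on $\mathbb R^d$.*

*Proof.* This is clear where $h_n=e^{H_n/\alpha}$. Since $H_n\le C\theta^2$, any other point $x$ satisfies $x\in Q_{12}$ and $x_2<3$. It also satisfies $x_1<3.4$ if $n=0$, and $\sigma>6.6$ if $n=1$.

For each summand $f$ in $h_n$, the function $\alpha\log f$ has Lipschitz constant $o(1)$. Hence $Pf(x)\le Cf(x)$. It is therefore enough to show that $Pf(x)\le f(x)$ when $f(x)>1$. There are four cases.

*The summands $e^{\theta(\pm x_j-11)/\alpha}$.* By (9), $Pf/f\le\exp(-c\theta+C\theta^2)\le1$.

*The summand $\hat f_0$.* Here $2.6<x_1<3.4$, so $F_1\le-\sqrt\theta/2$. Thus $Pf/f\le\exp(-\theta^{3/2}/2+C\theta^2)\le1$.

*The summand $\hat f_1$.* Here $6.5<x_1<7.5$, so $F=Z+(G-ve_2)+O(\alpha^4)$. The vector $G-ve_2$ is orthogonal to $e_1$ and vanishes for $|x_\perp|\le1$. It is therefore orthogonal to $\nabla\sigma$, and (5) applies with $y_0=F(x)$.

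*The summand $f_n$.* Here $2<x_2<3$ and $F_2\le-v_n(x_2)-3\eta/4$. Put $\xi=\Theta(v_n(x_2)+\eta/2)\ge c\eta$, so that $\Lambda(\xi e_2)=\xi(v_n(x_2)+\eta/2)$. The first two derivatives of $\alpha\log f_n$ are $O(u)$. Taylor's formula gives

$$Pf_n/f_n\le\exp\big(\xi F_2+\Lambda(\xi e_2)\big)+C\alpha\le e^{-c\eta^2}+C\alpha\le1.\qquad∎$$

#### 2.5.2 Crossing a Ramp

Let $N=\lceil1/(\alpha\theta\eta)\rceil$. Let $\mathcal E_0=Q_{11}$, and let $\mathcal E_1$ be the closed unit ball.

**Lemma 2.5.** *For $n=0,1$ and every $x\in\mathcal E_n$,*

$$\mathbb P_x\big(|X_N-o_n|\le\eta^2\big)\ge\exp\big(-(H_{1-n}+C\eta/\theta)/\alpha\big).$$

*Proof.* Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Near zero it is smooth and convex, and $\Lambda^*(m)\le C|m|^2$. For every small $m$, there is an exponential tilt of $\mu$ with mean $m$, bounded covariance, and relative entropy $\Lambda^*(m)$.

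*Step 1: following a path.* Let $\phi:[0,N\alpha]\to Q_{12}$ satisfy $\phi(0)=x$ and $\dot\phi=\bar G(\phi)+m$, with a control $|m|\le\theta$. Call $\mathcal A=\int\Lambda^*(m)$ its cost. We claim that

$$\mathbb P_x\big(|X_N-\phi(N\alpha)|\le\eta^2\big)\ge\exp\big(-(\mathcal A+C\eta/\theta)/\alpha\big).\tag{10}$$

Write $\phi_k=\phi(k\alpha)$, and let $m_k$ be the average of $m$ over $[k\alpha,(k+1)\alpha]$. Define a law $\mathbb Q$ as follows. Until $|X_k-\phi_k|$ first exceeds $\eta^2$, draw $w_k$ from the tilt with mean

$$(\phi_{k+1}-\phi_k)/\alpha-F(X_k)=m_k+O(\eta^2).$$

Afterwards draw $w_k$ from $\mu$.

Under $\mathbb Q$, the stopped process $X_k-\phi_k$ is a martingale. By Doob's inequality, the event $E$ in (10) satisfies

$$\mathbb Q(E)\ge1-CN\alpha^2/\eta^4\ge1-C\eta^4.$$

The chain rule for relative entropy and Jensen's inequality give

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_x)\le\sum_{k<N}\big(\Lambda^*(m_k)+C\eta^2\big)\le(\mathcal A+C\eta/\theta)/\alpha.$$

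Since $\mathcal A\le1/\eta$, the entropy inequality $\mathbb Q(E)\log(1/\mathbb P_x(E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_x)+\log2$ proves (10).

*Step 2: choosing the path.* Controls of size at most $\eta$ cost at most $C\eta^2N\alpha\le C\eta/\theta$ in total. We use the following moves. Only (c) needs a larger control.

(a) *Descending to a center.* On $Q_{11}\cap\{x_1\le6\}$, each component of $\bar G$ vanishes or points toward $o_0$. The same holds for $o_1$ on $Q_{11}\cap\{x_1\ge8\}$. In either region, a control of size $\eta$ directed at the center reaches it in time $O(1/\eta)$.

(b) *Leaving the folded wall.* Suppose that $6<x_1<8$, and stop as soon as this fails. While $|x_\perp|<1$, use

$$m=\frac{\eta q}{M}\,D\Phi\big(\Phi^{-1}(x)\big)\,(0,e).$$

Here $q$ is as in Lemma 2.2, and $e$ is the unit vector in the direction of the initial value of $T$, chosen arbitrarily if that value is zero. We have $|m|\le\eta$. In this region $\bar G$ is a multiple of $Z$, so it does not change $T$. Thus $|T|$ increases at rate $\eta q/M$, and reaches 1 within time

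$$\frac M\eta\int_0^1r^{1/d-1}\,dr=\frac{dM}\eta.$$

Once $|x_\perp|\ge1$, use $m=\eta e_1$. This preserves $|x_\perp|\ge1$ and increases $x_1$ at rate at least $\eta$.

(c) *Climbing from $o_l$, for $l=0,1$.* Use $m=\eta e_2$ until $x_2=3/2$. Then, until $x_2=7/2$, use $m=\nabla\Lambda(\xi e_2)$ with $\xi=\Theta(v(x)+\eta)\in[c\eta,Cu]$. As long as the other coordinates are within $1/2$ of those of $o_l$, we have $\bar G=-ve_2$ and $v\le v_l+\eta$. Since $v\le\Lambda(\xi e_2)/\xi$,

$$\dot x_2\ge\partial_2\Lambda(\xi e_2)-\frac{\Lambda(\xi e_2)}\xi=\frac{\Lambda^*(m)}\xi=\frac{\Sigma_{22}}2\xi+O(\xi^2).$$

For $j\ne2$ we have $\dot x_j=\Sigma_{j2}\xi+O(\xi^2)$, so (3) gives $|\dot x_j|<\dot x_2/4$. The other coordinates therefore do move by less than $1/2$. The climb takes time $O(1/\eta)$ and costs at most $\int\xi\,dx_2\le H_l+C\eta$.

(d) *Crossing the plateau.* Use $m=\eta e_2$ until $x_2=5$. Then use $m=\pm\eta e_1$ until the other region in (a) is reached. The field $\bar G$ vanishes along this move.

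From $x\in\mathcal E_n$, moves (b) and (a) lead to one of the two centers. If it is $o_{1-n}$, continue with (c), (d) and (a). The total time is $O(M/\eta)$, which is less than $N\alpha$ by (4). Wait at $o_n$ with $m=0$ for the remaining time. The cost is at most $H_{1-n}+C\eta/\theta$, and (10) completes the proof. ∎

#### 2.5.3 Selecting the Basin

Let $n=0$ if $\mathcal D(\mu)\ge1/K$, and $n=1$ if $\mathcal D(\mu)\le-1/K$. By Lemma 2.3, $H_n-H_{1-n}\ge cu^J$. Put

$$\mathcal E=\{x\in\mathcal E_n:\ h_n(x)=e^{H_n/\alpha}\}.$$

Lemma 2.4 gives $P^Nh_n-h_n\le CN$ everywhere. Within distance $\eta^2$ of $o_n$ we have $h_n\le C$. On $\mathcal E$, Lemma 2.5 and (4) therefore give

$$P^Nh_n-h_n\le-\big(e^{H_n/\alpha}-C\big)e^{-(H_{1-n}+C\eta/\theta)/\alpha}\le-e^{cu^J/\alpha}.$$

Since $h_n$ is bounded, $\pi(P^Nh_n-h_n)=0$. Hence

$$\pi(\mathcal E)\le CNe^{-cu^J/\alpha}\to0.\tag{11}$$

If $n=1$, then $\mathcal E$ is the whole unit ball, and the second assertion of Proposition 2.1(2) follows.

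#### 2.5.4 The Gaussian Limit

Now let $n=0$. To prove uniform convergence, it suffices to consider an arbitrary sequence of admissible choices with $\alpha\to0$ and $\Sigma_\mu\to\Sigma$.

We first show that $\pi(Q_{11})\to1$. By (H1), the laws $\pi$ have bounded second moments. Since $F\to G$ uniformly, stationarity implies that every limit point $\pi_0$ satisfies $\pi_0(G\cdot\nabla f)=0$ for all $f\in C_c^\infty$. Applying this to $f$ composed with the flow of $G$ shows that $\pi_0$ is invariant under that flow. It is therefore supported in $Q_{10}$, as required.

Let $W=Q_{11}\cap\{x_1\le3.4\}$. Since $Q_{11}\setminus W\subset\mathcal E$, (11) gives $\pi(W)\to1$. Put

$$V_*=1+\max_W|x|^2,\qquad V(x)=|x|^2+4V_*\operatorname{dist}(x,W)^2.$$

Then $W\subset\{V<V_*\}\subset Q_{12}\cap\{x_1\le4\}$. On the last set, $x_j\bar G_j\le0$ for every $j$, and $F=\bar G-\lambda x+O(\lambda\delta)$. Moreover, $\nabla V$ is Lipschitz, $\partial_jV$ has the sign of $x_j$, and $2|x_j|\le|\partial_jV|\le C|x_j|$. Using $\delta\le g$ and $\alpha=\lambda g^2$, we find

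$$PV-V\le-\alpha\lambda\big(|x|^2-Cg^2\big)\quad\text{on }\{V<V_*\}.$$

Stationarity for $\min(V,V_*)$ now gives $\mathbb E[|X|^2;X\in W]\le Cg^2$. Thus $X/g$ is tight, and every limit point $Y$ has a finite second moment.

For $|gy|\le1$, the scaled chain moves from $y$ by

$$-\alpha\lambda\big(y+O(\eta)\big)+\sqrt{\alpha\lambda}\,w.$$

From $|gy|>1$, it can enter a fixed compact set in one step only if $|w|\ge1/(2\alpha)$, which has exponentially small probability. Hence, for $f\in C_c^\infty$, the expected one-step change of $f$, divided by $\alpha\lambda$, converges uniformly to $-y\cdot\nabla f+\frac12\operatorname{tr}(\Sigma D^2f)$. It follows that

$$\mathbb E\Big[-Y\cdot\nabla f(Y)+\tfrac12\operatorname{tr}\big(\Sigma D^2f(Y)\big)\Big]=0.$$

By truncation this also holds for $f(y)=e^{i\xi\cdot y}$. The characteristic function $\phi_Y$ therefore satisfies $\xi\cdot\nabla\phi_Y=-\frac12(\xi^\top\Sigma\xi)\phi_Y$, which is the equation derived in [4] for this drift. Integrating along rays from $\phi_Y(0)=1$ gives $\phi_Y(\xi)=e^{-\xi^\top\Sigma\xi/4}$. Hence $Y\sim\mathcal N(0,\Sigma/2)$. This completes the proof of Proposition 2.1. ∎

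## 3 Universality in the Uni-Dimensional Setting

We now show that the hypothesis $d\ge2$ cannot be dropped.

**Theorem 3.1.** *Let $d=1$, and suppose that Assumptions 2.1 and 2.2 hold. Let $p_\alpha$ be the probability measure with density proportional to $\exp\big(\frac2{\alpha\Sigma_\mu}\int_0^xF\big)$. Then*

$$\sup_{y\in\mathbb R}\big|\mathbb P(X_\mu^{(\alpha)}\le y)-p_\alpha((-\infty,y])\big|\to0\qquad\text{as }\alpha\to0.$$

This distance is invariant under scaling. Noise laws of equal variance therefore have the same scaling functions and the same limits, along every sequence of stepsizes.

*Proof.* Let $L$ be the Lipschitz constant of $F$, and put $\epsilon=\alpha\Sigma_\mu/2$, $U(x)=-\epsilon^{-1}\int_0^xF$ and $X=X_\mu^{(\alpha)}$. Stability means that $xF(x)<0$ for $x\ne0$. Stationarity of $x^2$ gives $\mathbb E|XF(X)|\le C\alpha$. Thus $X\to0$ in probability and, by the moment bounds, in every $L^k$.

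Since $0\le U\le Lx^2/(2\epsilon)$, the density of $p_\alpha$ is at most $C\alpha^{-1/2}$. It therefore suffices to show that $\mathbb Eh(X)-p_\alpha(h)\to0$ uniformly over $h:\mathbb R\to[0,1]$ with Lipschitz constant at most $\alpha^{-3/4}$.

Put $\bar h=h-p_\alpha(h)$. The Stein equation $\epsilon f'+Ff=\bar h$ has the solution

$$f(x)=\frac{e^{U(x)}}\epsilon\int_{-\infty}^x\bar he^{-U}=-\frac{e^{U(x)}}\epsilon\int_x^\infty\bar he^{-U}.$$

Hence $|f|\le m/\epsilon$, where $m(x)=\int_x^\infty e^{U(x)-U(y)}dy$ for $x\ge0$, and the integral is taken over $(-\infty,x]$ for $x<0$. For every $r>0$,

$$m_*:=\sup m\le r+\epsilon\Big/\inf_{|x|\ge r}|F(x)|.$$

Thus $m_*\to0$.

Within distance $|F(x)|/(2L)$ of $x$ we have $|F|\ge|F(x)|/2$. Splitting the integral at that distance gives

$$m(x)\le\frac{2\epsilon}{|F(x)|}+m_*e^{-F(x)^2/(4L\epsilon)},\qquad\text{so}\qquad F^2|f|\le2|F|+4Lm_*.$$

The Stein equation and its derivative now imply, almost everywhere,

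$$\epsilon|Ff'|\le3|F|+4Lm_*,\qquad\epsilon^2|f''|\le C\big(\alpha^{1/4}+m_*+|F|\big).$$

Apply stationarity to a primitive of $f$, and expand to second order. With $y=F(X)+w$, we obtain

$$|\mathbb E\bar h(X)|\le C\,\mathbb E\big[|F(X)|(|F(X)|+m_*)\big]+C\,\mathbb E\big[(\alpha^{1/4}+m_*+|F(X)|+\alpha|y|)\,|y|^3\big].$$

The right side does not depend on $h$ and tends to zero. ∎

## 4 Conclusion

For Lipschitz operators with a globally stable root, the principle that only the noise covariance survives in the scaled stationary distribution holds exactly when $d=1$. For $d\ge2$, one operator distinguishes all nondegenerate noise laws with an exponential moment. Laws with the same covariance are distinguished by the order of the stationary error. Extending the theory of [4] beyond convex and contractive problems therefore requires more structure on the operator, since matching more noise moments does not help.

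Our example has three limitations. Its conclusions, including (2), hold along sequences of stepsizes. The operator is not a gradient. It has only $d-1$ guaranteed derivatives at the root, although any prescribed finite smoothness is reached in a sufficiently high dimension. We do not know whether the same separation is possible for gradient fields or for analytic operators.
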